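# Mesh Independent Updates of Riccati Based Feedback for Self-adjoint Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner and Heiland update a Riccati based feedback so that the closed loop matrix stays similar to a fixed stable matrix, and they reset it when the similarity has moved too far from the identity. We ask whether the number of resets can be made independent of the discretization of a parabolic equation. For their scheme and their Chafee–Infante example, we prove that this number grows at least linearly with the dimension along uniformly bounded paths to the origin. We then admit arbitrary gains, for a self-adjoint generator with compact resolvent, a bounded input operator, and a compact initial gain. All small bounded perturbations have updates with bounded gains if and only if the associated Schrödinger equation is exactly controllable. With $p$ scalar inputs and possibly unbounded gains, suitable actuators exist if and only if the eigenvalues satisfy a Müntz condition and a gap condition of order $p$. The first criterion comes with an update that again needs one Sylvester equation per step. In the Chafee–Infante example, its range of validity does not depend on the mesh.

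## 1 Introduction

We are concerned with feedback laws $u=-F\xi$ for a system in *state dependent coefficient* form
$$\dot\xi(t)=A(\xi(t))\xi(t)+Bu(t),\qquad \xi(0)=x_0\in\mathbb R^n,$$
with $p$ inputs. At a base state $x$, let $A=A(x)$ and let $P$ be the stabilizing solution of
$$PA+A^*P-PBR^{-1}B^*P+Q=0. \tag{1}$$
Put $F_0=R^{-1}B^*P$ and $Z=A-BF_0$. When the coefficient has moved on to $A+A_\Delta$, Benner and Heiland [4] solve the *Sylvester equation*
$$(A+A_\Delta)E-EZ=-A_\Delta \tag{2}$$
and apply the gain $F=F_0T^{-1}$, where $T=I+E$. Then
$$(A+A_\Delta-BF)T=TZ. \tag{3}$$
Hence a bound $\|e^{tZ}\|\le Ke^{-\omega t}$ passes to the new closed loop matrix, with $K$ multiplied by $(1+\|E\|)/(1-\|E\|)$. When $\|E\|$ reaches a threshold $\epsilon<1$, the scheme is *reset*: the current state becomes the base state and (1) is solved again.

The method is attractive for large systems as long as resets are rare. For the Chafee–Infante equation and $\epsilon=0.5$, however, Table 2 of [4] reports $2,3,4,6,7$ resets on meshes with $20,40,60,80,100$ elements. We ask whether this growth continues, and for which equations some other solution of (3) can avoid it.

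Equation (3) is also the basis of pole assignment by Sylvester equations [6] and of *backstepping*. Volterra transformations solve it for boundary control on intervals [19] and on special domains in higher dimension, see e.g. [3]. Fredholm transformations have been constructed for shifts $Z=A-\lambda I$ [10, 12, 13, 15], recently also from Gramians [14]. With finitely many inputs, the general theory in [15] gives sufficient conditions that include power-type growth and separation of the eigenvalues. Boulard and Hayat [7] remove such restrictions by moving only finitely many modes. It is classical that a bounded feedback of finite rank cannot shift the whole spectrum, cf. [20].

These works allow large shifts and unbounded input operators, and the Fredholm approach typically imposes an additional normalization on the transformation. Our characterizations concern small perturbations and bounded input operators. In this setting they cover arbitrary bounded $A_\Delta$, assume no eigenvalue asymptotics, and are both necessary and sufficient. We know of no earlier criteria of this kind.

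We proceed as follows. In Section 2 we identify two obstructions to the scheme (2) and formulate the general problem. In Section 3 we solve it for bounded gains and derive a modified Sylvester equation. Section 4 treats finitely many inputs and unbounded gains. In Section 5 we compare the two schemes for the Chafee–Infante equation and discuss planar domains. Section 6 collects what remains open.

## 2 Resets of the Sylvester Update

We consider the scheme in continuous time, so that $\|E\|\le\epsilon$ holds up to and including the next reset. The gain $F_0T^{-1}$ leaves the open loop spectrum little room to move.

**Lemma 2.1.** *If $E$ solves (2) and $\|E\|<1$, then*
$$T^{-1}(A+A_\Delta)T=A-T^{-1}EBF_0. \tag{4}$$

*Proof.* Equation (2) says that $(A+A_\Delta)T-TZ=BF_0$. Insert $Z=A-BF_0$. ∎

Taking traces gives $|\operatorname{tr}A_\Delta|\le\frac{\epsilon}{1-\epsilon}\,p\,\|B\|\|F_0\|$. If $p$, $\|B\|$, and $\|F_0\|$ stay bounded under mesh refinement, a shift $A_\Delta=\delta I$ can thus be followed only for $|\delta|=O(1/n)$. A second obstruction occurs already for $n=2$.

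**Example 2.2.** Write the pendulum $\ddot y=2\sin y+u$ with
$$A=\begin{bmatrix}0&1\\k&0\end{bmatrix},\qquad k=\frac{2\sin y}{y}>-1,\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
and take $Q=I$ and $R=1/10$. The return difference identity for (1) gives
$$\det(\sigma I-Z^2)=(\sigma-k)^2+10(1-\sigma).$$
Suppose that $k$ moves to $k'$. The rows $t_1,t_2$ of $T$ then satisfy $t_2=t_1Z$ and $t_1(k'I-Z^2)=F_0$. So $T(k'I-Z^2)$ does not depend on $k'$, and it equals $kI-Z^2$. For $k<1=k'$ this yields $\det T=10/(1-k)>5$, whereas $\|E\|<1$ implies $|\det T|<4$.

Since $k=0$ at $y=\pi$ and $k=2$ at $y=0$, no finite number of resets takes the pendulum from the hanging to the upright position, whatever the threshold $\epsilon<1$.

We therefore keep (3) and leave the gain free. To separate the problem from a particular mesh, we pose it for operators.

**Assumption 2.3.** $\mathcal H$ and $\mathcal U$ are real separable Hilbert spaces. The operator $A$ on $\mathcal H$ is self-adjoint, bounded above, and has compact resolvent. The operator $B\colon\mathcal U\to\mathcal H$ is bounded, $F_0\colon\mathcal H\to\mathcal U$ is compact, and $Z=A-BF_0$.

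This assumption is in force from now on. It covers Riccati gains for bounded $Q$, $R$, and $R^{-1}$, because $P=\int_0^\infty e^{tZ^*}(Q+F_0^*RF_0)e^{tZ}\,dt$ and $e^{tZ}$ is compact for $t>0$.

We write $A\phi_k=-\lambda_k\phi_k$, with an orthonormal basis $(\phi_k)$ and $\lambda_1\le\lambda_2\le\dots$. The projection onto the first $n$ eigenvectors is $\Pi_n$, and $D(A)$ carries the graph norm. We complexify when needed and put $\operatorname{Re}X=(X+\bar X)/2$.

Operator integrals are strong integrals. Identities for $[A,X]=AX-XA$ are verified by testing on both sides with vectors from $D(A)$. If the result is a bounded operator from $D(A)$ to $\mathcal H$, self-adjointness shows that $X$ maps $D(A)$ into itself.

**Definition 2.4.** An *update* for a bounded operator $A_\Delta$ is a pair $E\in\mathcal L(\mathcal H)$, $F\in\mathcal L(D(A),\mathcal U)$ such that $\|E\|<1$, the operator $T=I+E$ maps $D(A)$ onto itself, and (3) holds on $D(A)$. It has a *bounded gain* if $F\in\mathcal L(\mathcal H,\mathcal U)$.

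**Problem 2.5.** Decide whether every sufficiently small $A_\Delta$ has an update.

The problem is linear in $T$ and $Y=FT$.

**Lemma 2.6.** *Let $\|E\|<1$, let $TD(A)\subset D(A)$, and let*
$$(A+A_\Delta)T-TZ=BY, \tag{5}$$
*where $Y$ is bounded on $\mathcal H$, or is bounded on $D(A)$ and has finite rank. Then $(E,YT^{-1})$ is an update.*

*Proof.* In both cases $\|Y(A-s)^{-1}\|\to0$ as $s\to+\infty$, and hence $\|Y(Z-s)^{-1}\|\to0$. So
$$(A+A_\Delta-s)T(Z-s)^{-1}=T+BY(Z-s)^{-1}$$
is invertible for large $s$. This shows $TD(A)=D(A)$, and (3) follows from (5). ∎

For a shift $A_\Delta=\delta I$ with $\delta\ne0$, equation (5) reads
$$\delta T+[A,E]=BY-TBF_0. \tag{6}$$
If $\dim\mathcal H=\infty$ and $Y$ is compact, testing (6) with $\phi_k$ gives $\langle T\phi_k,\phi_k\rangle\to0$, which contradicts $\|E\|<1$. Thus the more general choice $Y=(R^{-1}+R_\Delta)B^*P$ proposed in [4] does not solve Problem 2.5 either.

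**Lemma 2.7.** *If $\delta I$ has an update for arbitrarily small $\delta\ne0$, then*
$$B^*y\neq0\quad\text{for every eigenvector } y \text{ of } A. \tag{7}$$

*Proof.* Let $Ay=\mu y$ and $B^*y=0$ with $y\neq 0$. By (5), $T^*y$ is an eigenvector of $Z^*$ for $\mu+\delta$. The eigenvalues of $Z^*$ then accumulate at $\mu$, although $Z^*$ has compact resolvent. ∎

**Remark 2.8.** Negative answers to Problem 2.5 carry over to the modal discretizations $(A\Pi_n,\Pi_nB)$, if their initial gains converge strongly to $F_0$. Indeed, suppose that all of them have updates for the same $\delta I$, with $\|E_n\|\le\epsilon<1$ and uniformly bounded gains. A weak limit point of $(E_n,Y_n)$ then solves (6), and Lemma 2.6 applies.

For finitely many inputs, no bound on the gains is needed. We may take $B$ injective, so that $\Pi_mB$ is injective for some $m$. Multiplying the discrete version of (6) by $\Pi_m$ then bounds $Y_n$ in $\mathcal L(D(A),\mathcal U)$.

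## 3 Updates with Bounded Gains

The Schrödinger equation $\dot\psi=iA\psi+Bu$ is *exactly controllable* in time $\tau$ if and only if the averaged Gramian
$$W_\tau=\frac1\tau\int_0^\tau e^{itA}BB^*e^{-itA}\,dt$$
is boundedly invertible. Although the plant is parabolic, it is this property that decides Problem 2.5.

**Theorem 3.1.** *Under Assumption 2.3, the following are equivalent.*

*(a) There is a $c$ such that every sufficiently small $A_\Delta\in\mathcal L(\mathcal H)$ has an update with a bounded gain and $\|E\|+\|F-F_0\|\le c\|A_\Delta\|$.*

*(b) The shift $\delta I$ has an update with a bounded gain for arbitrarily small $\delta\ne0$.*

*(c) The equation $\dot\psi=iA\psi+Bu$ is exactly controllable in some time.*

We begin with a quantitative form of the implication from (c) to (a). An auxiliary complex gain moves the spectrum of $A$ off the real axis and away from that of $Z$. It is the Gramian feedback of [18, 21] for the Schrödinger equation. Here it serves only to set up a Sylvester equation, and the gain applied to the plant is real.

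**Theorem 3.2.** *Let Assumption 2.3 hold, and let $\alpha I\le W_\tau\le\beta I$ with $\alpha>0$. Put*
$$m=\sqrt2\,e^{\tau^2\beta\|F_0\|^2},\qquad\gamma=\frac{1+\log m}{\tau},\qquad\kappa=\frac{6m^2\tau\beta}{\alpha},$$
$$G=\int_0^\infty e^{-\gamma t}e^{itA}BB^*e^{-itA}\,dt,\qquad L=iB^*G^{-1}.$$
*If $\kappa\|A_\Delta\|<1/2$, then*
$$(A+A_\Delta-BL)X-XZ=-A_\Delta \tag{8}$$
*has a solution with $\|X\|\le\kappa\|A_\Delta\|/(1-\kappa\|A_\Delta\|)$, and*
$$E=\operatorname{Re}X,\qquad F=\bigl(F_0+\operatorname{Re}(LX)\bigr)(I+E)^{-1} \tag{9}$$
*is an update.*

*Proof.* For $t\le\tau$, the bound $W_\tau\le\beta I$ gives
$$\Bigl\|\int_0^te^{i(t-s)A}Bu(s)\,ds\Bigr\|^2\le\tau\beta\int_0^t\|u(s)\|^2ds.$$
By variation of constants,
$$\|e^{itZ}y\|^2\le2\|y\|^2+2\tau\beta\|F_0\|^2\int_0^t\|e^{isZ}y\|^2ds.$$
Gronwall's lemma yields $\|e^{itZ}\|\le m$ on $[0,\tau]$. Hence $e^{-\gamma t}\|e^{itZ}\|\le me^{-t/\tau}$ for all $t\ge0$.

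Splitting the integral for $G$ into intervals of length $\tau$ and using $e^{\gamma\tau}=em$, we find
$$\frac{\tau\alpha}{em}I\le G\le2\tau\beta I.$$
Differentiating its integrand gives the Lyapunov equation $i[A,G]-\gamma G=-BB^*$, that is, $(A-BL)G=G(A-i\gamma)$. Therefore
$$e^{-it(A-BL)}=e^{-\gamma t}Ge^{-itA}G^{-1}.$$
It follows that
$$\mathcal S(D)=i\int_0^\infty e^{-it(A-BL)}De^{itZ}\,dt$$
satisfies $\|\mathcal S(D)\|\le\kappa\|D\|$. Differentiating this integrand shows that $(A-BL)\mathcal S(D)-\mathcal S(D)Z=D$.

The fixed point of the contraction $X\mapsto-\mathcal S(A_\Delta(I+X))$ solves (8) and obeys the stated bound. Since $A$, $A_\Delta$, $B$, and $Z$ are real, the real part of (8) is (5) with $Y=F_0+\operatorname{Re}(LX)$. Lemma 2.6 completes the proof. ∎

In particular, $\|E\|\le\epsilon$ as long as $\|A_\Delta\|\le\epsilon/((1+\epsilon)\kappa)$. This radius depends only on $\epsilon$, $\tau$, $\alpha$, $\beta$, and $\|F_0\|$. Modal discretizations inherit $\alpha$ and $\beta$, since their Gramians are $\Pi_nW_\tau\Pi_n$. The scheme needs one extra Lyapunov equation per reset and one complex Sylvester equation per step.

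*Proof of Theorem 3.1.* Theorem 3.2 shows that (c) implies (a), since $F-F_0=(\operatorname{Re}(LX)-F_0E)T^{-1}$. Clearly (a) implies (b).

Assume (b), and fix one $\delta$ and its update. For a unit vector $y\in D(A)$, put $y(t)=e^{-itA}y$. Then
$$\frac{d}{dt}\langle Ey(t),y(t)\rangle=i\langle[A,E]y(t),y(t)\rangle.$$
We test (6) with $y(t)$ and average over $[0,\tau]$ to obtain
$$|\delta|(1-\|E\|)\le\frac2\tau+\|Y\|\langle W_\tau y,y\rangle^{1/2}+\frac{\|TB\|}{\tau}\int_0^\tau\|F_0y(t)\|\,dt.$$
By density, this holds for all unit vectors. Since $F_0$ is compact, the last term tends to zero along every weakly null sequence. So, for all large $\tau$, zero is not in the essential spectrum of $W_\tau$.

We finish with the compactness–uniqueness argument, cf. [2]. The spaces
$$\ker W_\tau=\{y: B^*e^{-itA}y=0\text{ for }0\le t\le\tau\}$$
decrease with $\tau$ and are eventually finite dimensional. Hence they are eventually constant. The limit space is invariant under $e^{-itA}$ for $t\geq0$. If it were nonzero, it would contain an eigenvector of $A$, contrary to Lemma 2.7. Thus $W_\tau$ is invertible for large $\tau$. ∎

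**Remark 3.3.** The passage from (8) to (9) does not use symmetry. For any controllable pair of matrices, one can choose an $L$ for which $A-BL$ and $Z$ have no common eigenvalue. The same $L$ works for nearby data, so the radius is uniform on compact sets of controllable pairs and initial gains. In particular, the barrier of Example 2.2 disappears.

## 4 Updates with Finitely Many Inputs

In this section $\dim\mathcal H=\infty$ and $\mathcal U=\mathbb R^p$. Then $W_\tau$ is compact, and Theorem 3.1 excludes bounded gains. Gains that are bounded only on $D(A)$ may still work. Their existence turns out to depend on a single commutation relation.

**Theorem 4.1.** *Let Assumption 2.3 hold with $\mathcal U=\mathbb R^p$. The following are equivalent.*

*(a) There is a $c$ such that every sufficiently small $A_\Delta\in\mathcal L(\mathcal H)$ has an update with $\|E\|\le c\|A_\Delta\|$.*

*(b) The shift $\delta I$ has an update for arbitrarily small $\delta\ne0$.*

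*(c) There are $X\in\mathcal L(\mathcal H)$ with $XD(A)\subset D(A)$ and $Y\in\mathcal L(D(A),\mathbb R^p)$ such that*
$$[A,X]+BY=I\quad\text{on }D(A). \tag{10}$$

Condition (c) does not involve $F_0$. We can also say exactly when actuators with this property exist.

**Theorem 4.2.** *Let $A$ be as in Assumption 2.3. There is a $B\in\mathcal L(\mathbb R^p,\mathcal H)$ for which the conditions of Theorem 4.1 hold if and only if*
$$\inf_k(\lambda_{k+p}-\lambda_k)>0\qquad\text{and}\qquad\sum_k\frac1{1+|\lambda_k|}<\infty. \tag{11}$$

For $p=1$, these are the spectral hypotheses of the moment method of Fattorini and Russell [11].

**Corollary 4.3.** *Let $A=\nabla^2+q$ with Dirichlet conditions on a bounded smooth domain in $\mathbb R^d$, where $q$ is real and bounded. For $d=1$, one suitably chosen actuator in $L^2$ admits updates for all small perturbations. For $d\ge2$, no finite set of actuators in $L^2$ does.*

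For the proofs we work over $\mathbb C$. Let $\mathcal V$ be the space of pairs $X\in\mathcal L(\mathcal H)\cap\mathcal L(D(A))$, $Y\in\mathcal L(D(A),\mathbb C^p)$ for which $[A,X]+BY$ extends to a bounded operator on $\mathcal H$. With the sum of the four norms involved, $\mathcal V$ is a Banach space. Define
$$\mathcal P_Z\colon\mathcal V\to\mathcal L(\mathcal H),\qquad\mathcal P_Z(X,Y)=AX-XZ+BY.$$
The case $F_0=0$ gives $\mathcal P_A$. The next lemma uses averages over the group $e^{itA}$, a device for Sylvester equations known from [5].

**Lemma 4.4.** *Assume (7), and let $\mathcal P_A(X_0,Y_0)=I+E_0+K_0$, where $\|E_0\|<1$ and $K_0$ is compact. Then $\mathcal P_Z$ is surjective for every bounded $F_0$.*

*Proof.* We first show that the range is closed and has finite codimension. For $D\in\mathcal L(\mathcal H)$, put
$$M=\frac1\tau\int_0^\tau e^{itA}De^{-itA}dt,\qquad J=-i\int_0^\tau\Bigl(1-\frac t\tau\Bigr)e^{itA}De^{-itA}dt.$$
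Then $\|M\|\le\|D\|$ and $\|[A,M]\|\le2\|D\|/\tau$. Integration by parts gives $[A,J]=D-M$. For indices $j$ and $l$ with $\lambda_{l+1}>0$, put
$$X_1=\Pi_jK_0M\,A^{-1}(I-\Pi_l),$$
where the inverse is taken on the range of $I-\Pi_l$.

The map $\mathcal R(D)=(J+X_0M+X_1,\,Y_0M)$ is linear and bounded from $\mathcal L(\mathcal H)$ to $\mathcal V$. It satisfies
$$\mathcal P_A\mathcal R(D)=D+\mathcal N(D)+\Pi_jK_0M\Pi_l,$$
where
$$\mathcal N(D)=E_0M+X_0[A,M]+(I-\Pi_j)K_0M+AX_1.$$
We have
$$\|\mathcal N\|\le\|E_0\|+\frac{2\|X_0\|}{\tau}+\|(I-\Pi_j)K_0\|+\frac{\|A\Pi_j\|\|K_0\|}{\lambda_{l+1}}.$$
This is less than $1$ if we take first $\tau$ and $j$, and then $l$, large enough.

For $b\in D(A)$, the map $(X,Y)\mapsto Xb$ is bounded from $\mathcal V$ to $D(A)$, and hence compact into $\mathcal H$. By approximation, it is compact for every $b\in\mathcal H$. So $\mathcal P_Z-\mathcal P_A\colon(X,Y)\mapsto XBF_0$ is compact. Altogether,
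$$\mathcal P_Z\mathcal R=\mathrm{Id}+\mathcal N+\mathcal K, \tag{12}$$
where $\mathcal K$ is a compact map whose values are operators of finite rank. The right hand side is Fredholm, which proves the first claim.

Suppose that $\mathcal P_Z$ is not surjective. The annihilator of its range is then nonzero and finite dimensional. Let $S=(Z-s)^{-1}$ for a large $s$. Since $\mathcal P_Z(XS,YS)=\mathcal P_Z(X,Y)S$, the annihilator is invariant under $\ell\mapsto\ell(\,\cdot\,S)$. So it contains an $\ell\ne0$ with $\ell(DS)=\vartheta\,\ell(D)$ for some $\vartheta\in\mathbb C$ and all $D$.

Write $xw^*=\langle\cdot,w\rangle x$, and define $\Gamma\in\mathcal L(\mathcal H)$ by $\ell(xw^*)=\langle\Gamma x,w\rangle$. If $\Gamma$ were zero, (12) would give $\ell\circ(\mathrm{Id}+\mathcal N)=0$, and so $\ell=0$. Thus $\Gamma\ne0$.

We have $S\Gamma=\vartheta\Gamma$. As $S$ is injective, $\vartheta\neq0$, and so $Z\Gamma=\mu\Gamma$ for some $\mu$. For $x,w\in D(A)$ and $u\in\mathbb C^p$, it follows that
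$$0=\ell\bigl(\mathcal P_Z(xw^*,uw^*)\bigr)=\bigl\langle\Gamma\bigl((A-\mu)x+Bu\bigr),w\bigr\rangle.$$
By (7) and the Fredholm alternative, the vectors $(A-\mu)x+Bu$ exhaust $\mathcal H$. Hence $\Gamma=0$, a contradiction. ∎

*Proof of Theorem 4.1.* Clearly (a) implies (b).

Assume (b). Then (7) holds by Lemma 2.7, and (6) gives
$$\mathcal P_A(-E/\delta,\,Y/\delta)=I+E+TBF_0/\delta.$$
Lemma 4.4, applied with the zero gain, shows that $\mathcal P_A$ is surjective. The real part of a preimage of $I$ satisfies (10).

Assume (c). Testing (10) with an eigenvector gives (7), so $\mathcal P_Z$ is surjective by Lemma 4.4. By the open mapping theorem and successive approximation, the equation
$$\mathcal P_Z(E,\tilde Y)+A_\Delta E=-A_\Delta$$
has a solution of norm at most $c\|A_\Delta\|$ for all small $A_\Delta$. Its real part solves (5) with $Y=F_0-\operatorname{Re}\tilde Y$. Lemma 2.6 gives (a). ∎

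We will use the *Hilbert inequality* of Montgomery and Vaughan [17]. If real numbers $\lambda_k$ have mutual distances at least $g>0$, then the matrix with entries $1/(\lambda_j-\lambda_k)$ and zero diagonal has norm at most $\pi/g$ on $\ell^2$. As a consequence,
$$\int_0^\tau\Bigl|\sum_ka_ke^{i\lambda_kt}\Bigr|^2dt\le\Bigl(\tau+\frac{2\pi}g\Bigr)\sum_k|a_k|^2. \tag{13}$$

*Proof of Theorem 4.2.* Both (10) and (11) are invariant under shifts of $A$, so let $\lambda_1\ge1$.

Assume (10). The span of $\phi_k,\dots,\phi_{k+p}$ contains a unit vector $y$ with $B^*y=0$. With $\lambda=(\lambda_k+\lambda_{k+p})/2$, we get
$$1=\langle[A+\lambda,X]y,y\rangle\le\|X\|(\lambda_{k+p}-\lambda_k).$$
This is the gap condition. Testing (10) with $\phi_k$ gives $\langle Y\phi_k,B^*\phi_k\rangle=1$. Hence $\sum_k1/\lambda_k$ is at most the product of the Hilbert–Schmidt norms of $YA^{-1}$ and $B^*$. Both operators are bounded and of finite rank, so the sum is finite.

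Conversely, assume (11). We split the indices into their residue classes modulo $p$ and assign one input to each class. This reduces the claim to $p=1$. Define
$$B=\sum_k\lambda_k^{-1/2}\phi_k,\qquad Y\phi_k=\lambda_k^{1/2}.$$
By (11), $B\in\mathcal H$ and $Y$ is bounded on $D(A)$. Relation (10) holds entrywise for the matrix with $X_{kk}=0$ and
$$X_{jk}=\frac{\sqrt{\lambda_k/\lambda_j}}{\lambda_j-\lambda_k}=\frac1{\lambda_j-\lambda_k}-\frac1{\sqrt{\lambda_j}\,(\sqrt{\lambda_j}+\sqrt{\lambda_k})},\qquad j\ne k.$$
The first term defines a bounded operator by the Hilbert inequality. The second is dominated by $(\lambda_j\lambda_k)^{-1/2}$ and is therefore Hilbert–Schmidt. ∎

*Proof of Corollary 4.3.* For $d=1$, the eigenvalues are simple and $\lambda_k=ck^2+O(1)$. For $d\ge2$, Weyl's law $\lambda_k\sim ck^{2/d}$ makes the series in (11) diverge. ∎

**Remark 4.5.** In three dimensions, finitely many boundary actuators do not help either. Let $A$ be a symmetric matrix of order $n>2p$, and let $B$ and $F_0$ be arbitrary. Choose a unit vector $y$ in the span of $\phi_k,\dots,\phi_{k+2p}$ with $B^*y=0$ and $F_0y=0$. If $\|E\|\le\epsilon$, then (6) gives
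$$|\delta|\le\frac{\epsilon}{1-\epsilon}(\lambda_{k+2p}-\lambda_k).$$
For a discretization with $\|A\|=O(n^{2/3})$ and fixed $p$, minimizing over $k$ yields $|\delta|=O(n^{-1/3})$.

## 5 Examples

We return to the *Chafee–Infante* equation of [4],
$$\dot\xi=\partial_{zz}\xi+5(1-\xi^2)\xi,\qquad\xi|_{z=0}=0,\qquad\partial_z\xi|_{z=2}=u.$$
Let $\mathcal H_N\subset L^2(0,2)$ consist of the continuous, piecewise linear functions on the uniform mesh of width $h=2/N$ that vanish at $0$. The Galerkin discretization has $A(x)=-\Lambda+V(x)$, where
$$\langle\Lambda y,w\rangle=\int_0^2y'w'\,dz,\qquad\langle V(x)y,w\rangle=\int_0^25(1-x^2)yw\,dz,\qquad B^*y=y(2).$$
As in [4], $R=1/10$ and $Q=C^*C$, where $C$ evaluates at $z=0,0.5,1,1.5,2$. Here $\|B\|$ grows with $N$. Theorem 3.2 remains useful because $\|B\|$ does not enter $\kappa$.

**Theorem 5.1.** *Let $r>0$ and $0<\epsilon<1$. There are positive constants $c_1,c_2,\eta,\rho$ such that the following holds for all large $N$ and all states in $\{x\in\mathcal H_N:\|x\|_\infty\le r\}$.*

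*(a) Along any continuous path in this set from $x_0$ to a state of norm at most $\eta\|x_0\|$, the scheme (2) needs at least $c_1\|x_0\|^2N-c_2$ resets.*

*(b) The update (8), (9) based at $x$, with a suitable $\tau$ independent of $N$ and $x$, satisfies $\|E\|<\epsilon$ at every state $\tilde x$ with $\|\tilde x-x\|_\infty\le\rho$.*

With (8), a path of length $l$ in the maximum norm therefore needs at most $l/\rho$ resets.

Below, all constants are independent of $N$ and $x$, and $v=5(1+r^2)$ bounds the potential. We let $\lambda_k$ and $\phi_k$ denote the eigenvalues and normalized eigenvectors of $\Lambda$. With $\theta_k=(k-\frac12)\pi/N$, they are
$$\lambda_k=\frac6{h^2}\,\frac{1-\cos\theta_k}{2+\cos\theta_k},\qquad\phi_k(jh)=\sqrt{\frac3{2+\cos\theta_k}}\,\sin(j\theta_k).$$
Hence $\|\phi_k\|_\infty\le\sqrt3$, $\lambda_k\le 12/h^2$, and $\lambda_k/k^2$ lies between two positive constants. Moreover,
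$$\lambda_{k+1}-\lambda_k\ge N^2\sin\frac{k\pi}N\,\sin\frac\pi{2N}\ge2.$$

**Lemma 5.2.** *There are $\tau,\alpha,\beta>0$ such that the Gramian of $(A(x),B)$ satisfies $\alpha I\le W_\tau\le\beta I$ for all large $N$.*

*Proof.* For any fixed $\tau$, inequality (13) and variation of constants give the upper bound with $\beta=3(1+\pi/\tau)(1+\tau v)^2$.

For the lower bound, we first show that
$$\|y\|^2\le c\bigl(\|(A(x)+\lambda)y\|^2+|y(2)|^2\bigr)\qquad\text{for all }\lambda\in\mathbb R. \tag{14}$$
This is clear if $\lambda$ has distance at least $v+1$ from $[0,12/h^2]$. Otherwise, we replace $\lambda$ by the nearest point of this interval and absorb the difference in the potential. The new potential $q$ satisfies $|q|\le2v+1$.

Let $f=(A(x)+\lambda)y$ and $y_j=y(jh)$, and define $\theta\in[0,\pi]$ by $\cos\theta=(1-\lambda h^2/3)/(1+\lambda h^2/6)$. Testing with the hat functions $\psi_j$ gives
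$$y_{j+1}-2y_j\cos\theta+y_{j-1}=g_j\quad(1\le j<N),\qquad y_{N-1}-y_N\cos\theta=g_N,$$
where $|g_j|\le h\int|f-qy|\psi_j\,dz$. The solution is
$$y_j=y_N\cos((N-j)\theta)+\sum_{l>j}\frac{\sin((l-j)\theta)}{\sin\theta}\,g_l.$$
The quotients, extended continuously to $\theta=0,\pi$, have modulus at most $N$. Therefore
$$|y_j|\le|y_N|+2\|f\|_{L^1}+2(2v+1)h\sum_{l\ge j}|y_l|.$$
For small $h$, the term with $l=j$ can be absorbed on the left. The discrete Gronwall lemma then gives (14).

Following [9], we apply (14) to the Fourier transform of $\sin(\pi t/\tau)e^{-itA(x)}y$, extended by zero outside $[0,\tau]$. Plancherel's identity yields
$$\frac\tau2\|y\|^2\le c\Bigl(\frac{\pi^2}{2\tau}\|y\|^2+\tau\langle W_\tau y,y\rangle\Bigr).$$
For $\tau^2=2c\pi^2$, we obtain $\alpha=1/(4c)$. ∎

**Lemma 5.3.** *For large $N$, the Riccati gain at $x$ satisfies $|F_0\phi_k|\le c/k$.*

*Proof.* By (14), the system is controllable and observable. So $\langle Py_0,y_0\rangle$ is the optimal cost for the frozen system with initial value $y_0$. We first bound this cost.

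The number of eigenvalues of $A(x)$ above $-1$ is bounded, and they lie in $[-1,v]$. The corresponding diagonal subsystems inherit the bounds of Lemma 5.2. They therefore belong to a compact set of controllable pairs. Hence a control supported in $[0,1]$, with $\|u\|_{L^2}\le c\|y_0\|$, steers these modes to zero at time $1$.

The solution satisfies
$$\tfrac12\tfrac d{dt}\|y\|^2+\|y'\|^2\le v\|y\|^2+|u|\,|y(2)|,\qquad\|y\|_\infty^2\le2\|y'\|^2.$$
It is thus bounded by $c\|y_0\|$ on $[0,1]$, and afterwards it decays at least like $e^{-t}$. Integrating the same inequality gives $\int_0^\infty\|y\|_\infty^2\,dt\le c\|y_0\|^2$. Hence $\|P\|\le c$.

Put $f_k=F_0\phi_k$. In the basis $(\phi_k)$, equation (1) reads
$$(\lambda_j+\lambda_k)P_{jk}=Q_{jk}+(PV+VP)_{jk}-Rf_jf_k.$$
The first two terms on the right are bounded. Since $P_{kk}\ge0$, the case $j=k$ shows that $f_k$ is bounded. Thus $|P_{jk}|\le c/(j^2+k^2)$, and
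$$f_k=R^{-1}\sum_j\phi_j(2)P_{jk}=O(1/k).\qquad∎$$

*Proof of Theorem 5.1.* By Lemmas 5.2 and 5.3, the constant $\kappa$ of Theorem 3.2 is bounded. Since $\|A(\tilde x)-A(x)\|\le10r\|\tilde x-x\|_\infty$, this proves (b).

For (a), we follow the quantity $\Phi(x)=\operatorname{tr}(A(x)^2)$. Suppose that $\tilde x$ is reached from the base state $x$ without a reset. By (4), with $b=T^{-1}EB$,
$$\Phi(\tilde x)-\Phi(x)=-2F_0A(x)b+(F_0b)^2.$$
We have $\|b\|\le\frac\epsilon{1-\epsilon}\sqrt{3N}$. Lemma 5.3 gives $\|F_0\|\le c$ and $\|F_0A(x)\|\le cN^{3/2}$. So $\Phi$ changes by at most $cN^2$ between two resets.

On the other hand,
$$\Phi(x)-\Phi(0)=10\int_0^2x(z)^2\sum_k\lambda_k\phi_k(z)^2\,dz+O(N).$$
The sum under the integral is at most $cN^3$. For $z\ge h/2$, some hat function has $\psi_j(z)\ge1/2$ and $\|\psi_j\|^2\le2h/3$. The Cauchy–Schwarz inequality then gives $\sum_k\phi_k(z)^2\ge3N/16$. The indices $k\le N/32$ contribute at most $3N/32$, so $\sum_k\lambda_k\phi_k(z)^2\ge c'N^3$ on $[h/2,2]$.

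For $x\in\mathcal H_N$, this interval carries at least $7/8$ of $\|x\|^2$. Hence the integral lies between two positive multiples of $N^3\|x\|^2$. If $\eta$ is small, $\Phi$ must therefore drop by at least $c''N^3\|x_0\|^2-O(N)$ along the path. Dividing by $cN^2$ proves (a). ∎

As a second example, let $A=\nabla^2+q$ with Dirichlet conditions on a planar domain. Let $B$ be multiplication by the indicator function of a nonempty open subset $\mathcal O$.

On a rectangle, the Schrödinger equation is exactly controllable for every $\mathcal O$ and every real bounded $q$. This follows by reflection from the corresponding theorem on the torus [8]. By Theorem 3.1, all small perturbations have updates with bounded gains, however small the control region is.

On a disc with constant $q$, the same holds if $\mathcal O$ contains a relative neighborhood of a boundary point [1]. If $\overline{\mathcal O}$ lies in the open disc, then the normalized whispering gallery eigenfunctions satisfy $\langle W_\tau\phi,\phi\rangle=\|B^*\phi\|^2\to0$, and the conditions of Theorem 3.1 fail. The heat equation is null controllable in both cases [16]. Thus null controllability of the plant does not ensure that its feedback can be updated.

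## 6 Conclusion

The number of resets of the Sylvester update for the Chafee–Infante equation grows at least linearly under mesh refinement, along uniformly bounded paths to the origin. The growth comes from the choice $F=F_0T^{-1}$. An auxiliary complex gain in the Sylvester equation gives a range of validity that is independent of the mesh. For self-adjoint parabolic systems with bounded input operators, we have characterized when such updates exist: by Schrödinger controllability for bounded gains, and by the relation (10) for finitely many inputs.

These results concern the frozen closed loop operators. Decay of the nonlinear trajectory needs additional conditions on the variation of the coefficients, such as those of [4], and we have not bounded the length of the closed loop trajectory. We also have not bounded the updated gains of the boundary controlled example uniformly in $N$. It remains open what replaces the two criteria for generators that are not self-adjoint, such as the Oseen operator.
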